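# Exact Finite-Time Averaging with Positive Self-Weights: Where It Is Attainable and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

In most consensus and decentralized learning algorithms, each node takes a convex combination of the values it hears and keeps a positive weight on its own. We determine the directed networks on which finitely many such rounds can produce the exact average. Hendrickx, Shi and Johansson (2015) found three obstructions and left the exact condition open. We prove that there is no fourth: exact averaging is attainable if and only if the network is strongly connected, contains an even cycle, and is not a directed ring. The proof uses the pull and push matrices introduced to model partial participation in federated learning, with the participating sets now chosen by the designer. The resulting construction, PACE, takes at most $4(N-1)^2$ rounds on $N$ nodes. The same condition characterizes exact averaging by doubly stochastic matrices. On undirected networks we lower the known bound of $N(N-1)/2$ rounds to $3N-5$, and we show that the optimal number of rounds equals the telephone broadcast time up to a logarithmic factor.

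## 1 Introduction

Averaging over a network is the basic communication step of decentralized optimization. With a fixed mixing matrix it is usually only asymptotic. With time-varying matrices it can finish exactly, and such sequences have been used to reduce communication in decentralized training (Ying et al., 2021; Takezawa et al., 2023; Nguyen et al., 2025).

Given a directed graph $G$ on $N\ge2$ nodes, the goal is a factorization

$$A_TA_{T-1}\cdots A_1=J:=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T},\tag{1}$$

in which each $A_t$ uses only the links of $G$. With unrestricted weights this is easy: gather the sum at one node and distribute it. The standard consensus model, however, asks for stochastic matrices with a *positive diagonal*. A node can then never overwrite its value, so its error must be cancelled exactly. Across a two-way link this can be arranged locally. Across a one-way link the sender never hears the value that it must cancel.

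> **Question:** *On which directed networks can finitely many stochastic matrices with positive diagonals produce the exact average, and how many are needed?*

We settle the first part for all directed networks, and the second, up to a logarithmic factor, for every undirected network. Our starting point is the framework of Ying, Li and Yang (2025). They encode the clients that take part in a round by a row-stochastic $0/1$ *pull* matrix, which copies values. Its transpose is a *push* matrix, which hands over mass and preserves the total. Pulling creates agreement, and pushing removes the bias caused by uneven participation. We keep this division of labor on a general graph and choose the participants ourselves.

The paper has three results.

- **Characterization.** Equation (1) is solvable exactly when $G$ is strongly connected, has an even cycle, and is not a directed ring. Then $4(N-1)^2$ rounds suffice. With more rounds, all self-weights can be kept above any fixed $\delta<1/2$, and $1/2$ is sharp.
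- **Round complexity.** On every connected undirected graph, the optimal number of rounds is within an $O(\log N)$ factor of the telephone broadcast time. It never exceeds $3N-5$.
- **Doubly stochastic mixing.** The same graphs, and no others, admit a doubly stochastic solution of (1), whether or not zero self-weights are allowed.

| Result | Weights | Networks | Rounds |
|---|---|---|---|
| Georgopoulos (2011) | unrestricted | connected undirected | $\le 2\cdot$radius |
| Ying et al. (2021) | doubly stochastic | exponential graph, $N=2^k$ | $\log_2N$ |
| Hendrickx et al. (2015) | stochastic, positive diagonal | with a two-way spanning tree | $\le N(N-1)/2$ |
| **Theorem 1** | stochastic, positive diagonal | **all feasible digraphs, characterized** | $\le4(N-1)^2$ |
| **Theorem 2** | stochastic, positive diagonal | connected undirected | $\le 3N-5$; near-optimal on each graph |
| **Theorem 3** | doubly stochastic, positive diagonal | **all feasible digraphs, characterized** | finite |

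*Table 1: Exact averaging with one stored value per node.*

## 2 Related Work

The closest work is Hendrickx, Shi and Johansson (2015). They solve (1) with positive diagonals in $N(N-1)/2$ rounds when $G$ has a spanning tree of two-way links. Related tree-based pairwise schemes appear in Ko (2010). For directed graphs, Hendrickx et al. prove that strong connectivity and an even cycle are necessary, and that an even directed ring is nevertheless infeasible. They give no characterization, and we know of no later one. Their three obstructions form the "only if" half of Theorem 1.

Without restrictions on the weights, spectral and tree-based constructions are available (Georgopoulos, 2011; Kibangou, 2012). Hendrickx et al. (2014) show that the optimal number of rounds can exceed the diameter, and ask whether it is tied to other graph invariants. Theorem 2 gives such a tie in the positive-diagonal model. Methods that recover the average from a stored history of iterates (Sundaram and Hadjicostis, 2008; Charalambous et al., 2013) use extra memory and do not yield (1).

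Doubly stochastic solutions are known for specially designed topologies (Shi et al., 2016; Ying et al., 2021; Takezawa et al., 2023; Nguyen et al., 2025). On a prescribed graph they have been sought numerically (Fainman and Vlaski, 2024). Theorem 3 says when they exist.

Pairing row- and column-stochastic matrices goes back to Xin and Khan (2018) and Pu et al. (2021). Our proofs also borrow three other techniques. The merging step in Appendix C adapts the idea, used for the quadratic bound above, of growing a set of nodes that already agree. The halving step there follows approximation algorithms for broadcasting (Ravi, 1994; Elkin and Kortsarz, 2005). Appendix D uses the Lie saturation method of geometric control (Jurdjevic, 1997).

## 3 Graph, Stochastic Matrix, and Designed Participation

An edge $j\to i$ means that node $i$ can read node $j$. A matrix $A$ is *supported on $G$* if $A[i,j]=0$ whenever $i\neq j$ and $j\to i$ is not an edge. It is *admissible* if it is also nonnegative, satisfies $A\mathbf 1=\mathbf 1$, and has a positive diagonal.

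As a small example, take the edges $1\to2\to3\to1$ and $2\to1$. Suppose that only node 1 participates and that it reads node 3. Then

$$Rx=\begin{bmatrix}0&0&1\\0&1&0\\0&0&1\end{bmatrix}\begin{bmatrix}x_1\\x_2\\x_3\end{bmatrix}=\begin{bmatrix}x_3\\x_2\\x_3\end{bmatrix},\qquad R^{\mathsf T}\pi=\begin{bmatrix}0\\ \pi_2\\ \pi_1+\pi_3\end{bmatrix}.$$

So $R$ copies a value along an edge, and $R^{\mathsf T}$ moves mass against that edge.

In general, let $\phi(i)$ be either $i$ or an in-neighbor of $i$. The **pull matrix** $R_\phi$ is defined by $(R_\phi x)_i=x_{\phi(i)}$, and its participants are the nodes with $\phi(i)\ne i$. Its transpose is the **push matrix**. A pull matrix with a participant is not admissible, but its *softened* version $\epsilon I+(1-\epsilon)R_\phi$ is admissible for $0<\epsilon\le1$.

### 3.1 The Feasibility Condition

A *cycle* is a simple directed cycle of length at least two, so a two-way link is an even cycle. A *directed ring* is a graph on $N\ge3$ nodes that consists of one spanning cycle and no other edge.

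**Condition 1.** *$G$ is strongly connected, contains a cycle of even length, and is not a directed ring.*

**Case 1: Two-way links.** Every connected undirected graph qualifies, including the server-client star. So does every strongly connected graph with a single two-way link.

**Case 2: A ring with one extra edge.** This graph qualifies exactly when one of its two cycles is even.

**Case 3: Odd cycles only.** Two directed triangles that share one node do not qualify.

Under Condition 1 we fix an even cycle $Z$, of length $m$, chosen not to span $G$ if possible. We give each node $i$ a *parent* $\psi(i)$. On $Z$ the parent is the predecessor. Off $Z$ it is the previous node on a shortest path from $Z$ to $i$. The length of that path is the *depth* of $i$, which is at most $N-m$.

## 4 From Copying to Cancellation: Pull, Alternate, Cancel, Equalize (PACE)

### 4.1 Interpret Exact Agreement as a Sign Pattern

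Suppose that every node has the sign opposite to its parent's, that is, $y_iy_{\psi(i)}<0$ for all $i$. Then one admissible round sends $y$ to zero:

$$\alpha_iy_i+(1-\alpha_i)y_{\psi(i)}=0,\qquad \alpha_i=\frac{|y_{\psi(i)}|}{|y_i|+|y_{\psi(i)}|}.\tag{2}$$

The hypothesis consists of strict inequalities. We may therefore create the sign pattern with pull matrices and soften them afterwards.

The pattern is built on $Z$ first. Because $G$ is not a ring, some node of $Z$ has a second in-neighbor when $N\ge3$. We place opposite signs on its two in-neighbors and let it read them in turn. Once $Z$ alternates, repeated pulling from parents spreads the alternation to all nodes.

### 4.2 PACE Corrects the Rank and the Bias

Round (2) annihilates one chosen vector. If that vector lies in the range of the product built so far, the rank of the product drops. After at most $N-1$ repetitions the product is $\mathbf 1\pi^{\mathsf T}$. All nodes then agree for every input, but on a weighted average. Push matrices transport $\pi$ to the uniform vector, and their transposes, executed first, remove the bias.

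**Algorithm 1: PACE** (run once, at design time)

1. Set $M=I$ and $\epsilon=1/(16N)$.
2. While $M$ has a nonconstant column:
   - Shift and scale that column to a vector $x$ with maximum $1$ and minimum $-1$.
   - **Pull and Alternate.** Take the pull matrices $R_1,\dots,R_L$ of Lemma 2. Let $B$ be the product of their softened versions, and set $y=Bx$.
   - **Cancel.** Let $A$ be the round (2) for $y$, and set $M\leftarrow ABM$.
3. **Equalize.** Write $M=\mathbf 1\pi^{\mathsf T}$ and take the push matrices $C_1,\dots,C_{2N-2}$ of Lemma 3.
4. Output the factors of $MC_1^{\mathsf T}\cdots C_{2N-2}^{\mathsf T}$.

The output depends only on $G$, not on the values to be averaged.

## 5 Performance Analysis

The proofs of the next two theorems are in Appendices B and C.

**Theorem 1.** *For a directed graph $G$ on $N\ge2$ nodes, the following are equivalent:*

*(a) $G$ satisfies Condition 1;*

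*(b) some finite product of admissible matrices has rank one;*

*(c) some finite product of admissible matrices equals $J$.*

*When they hold, each of the following is attainable.*

- ***Few rounds:*** *PACE solves (1) with $T\le4(N-1)^2$. All self-weights are at least $1/(16N)$, and each node reads at most one neighbor per round.*
- ***Large self-weights:*** *For every $\delta<1/2$, (1) has a solution with all self-weights at least $\delta$.*

*The last statement fails on every graph for $\delta>1/2$, and on the undirected three-node path for $\delta=1/2$.*

For a connected undirected graph, let $T(G)$ be the least number of admissible factors in (1). In the *telephone model*, every informed node may inform one neighbor per round. Let $\beta(G)\le N-1$ be the least number of rounds needed to inform all nodes from a best single source.

**Theorem 2.** *Every connected undirected graph on $N\ge2$ nodes satisfies*

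$$\frac{\beta(G)}{4\log_2N}\;\le\;T(G)\;\le\;3\beta(G)-2\;\le\;3N-5.$$

**Remark.** Both comparisons with $\beta$ are tight up to constants. The complete graph has $T=1$ and $\beta=\lceil\log_2N\rceil$. The star has $\beta=N-1$ and, by Lemma 5, $T\ge N-1$, although two rounds suffice if self-weights may vanish.

Condition 1 can be tested in polynomial time, because the existence of an even directed cycle can (Robertson et al., 1999; McCuaig, 2004). The condition is also unchanged when all edges are reversed. By transposition, the equivalence in Theorem 1 therefore holds for the column-stochastic matrices with positive diagonals that push-sum uses.

**Worked Example.** The graph of Section 3 has no two-way spanning tree. Cancelling, pulling and cancelling again, with weights chosen by hand so that no equalization is needed, gives

$$\begin{bmatrix}\frac23&\frac13&0\\ \frac23&\frac13&0\\0&\frac12&\frac12\end{bmatrix}\begin{bmatrix}\frac14&0&\frac34\\0&1&0\\0&0&1\end{bmatrix}\begin{bmatrix}\frac23&\frac13&0\\ \frac23&\frac13&0\\0&\frac13&\frac23\end{bmatrix}=J.$$

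### 5.1 Why Is One Extra Edge Enough?

An even ring supports singular admissible matrices, and their kernel vectors alternate in sign. But a ring cannot turn a non-alternating vector into an alternating one, so some inputs never reach a kernel. A node with two in-neighbors can create new sign changes. The even cycle provides a direction that can be cancelled, and the extra edge lets every disagreement be steered into such a direction.

### 5.2 Extension to Doubly Stochastic Matrices

Decentralized SGD and gradient tracking normally require every round to preserve the average. The finite-time consensus property of Nguyen et al. (2025, Definition 3.1) is accordingly equation (1) with doubly stochastic factors. Copying is then unavailable, because the only doubly stochastic pull matrices are permutations. Even so, the answer is unchanged.

**Theorem 3.** *For a directed graph $G$ on $N\ge2$ nodes, the following are equivalent:*

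*(a) $G$ satisfies Condition 1;*

*(b) $J$ is a finite product of nonnegative doubly stochastic matrices supported on $G$;*

*(c) $J$ is a finite product of admissible doubly stochastic matrices.*

The proof, in Appendix D, replaces copying by rotations along cycles.

## 6 Conclusion

One graph condition decides whether exact averaging is possible with row-stochastic, column-stochastic or doubly stochastic matrices that have positive diagonals. On undirected networks, the number of rounds needed with row-stochastic matrices is governed by the telephone broadcast time.

**Limitations.** The weights are designed centrally for a known graph and assume exact arithmetic. We do not bound their bit length. The large-self-weight statement and Theorem 3 come without explicit round bounds.

**Future Works.** The worst-case number of rounds over feasible directed graphs lies between $N-1$ and $4(N-1)^2$, and we do not know its order. A quantitative version of Theorem 3 would also be useful for decentralized training.

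# Appendix

## A Conventions and Useful Observations

A vector is *constant* if it is a multiple of $\mathbf 1$. A *single pull* is a pull matrix $E$ with one participant. Since $E^2=E$,

$$\big(\alpha I+(1-\alpha)E\big)^k=\alpha^kI+(1-\alpha^k)E.\tag{3}$$

We call $(I+E)/2$ a *half-step*.

A pull matrix $R_\phi$ is *acyclic* if the only cycles of $\phi$ are fixed points. It is then a product of single pulls: let the participants act one at a time, starting with those farthest from a fixed point. By (3), every acyclic pull is a limit of products of half-steps.

**Lemma 1 (Rank Lemma).** *Let $\mathcal B$ be a set of row-stochastic matrices. Suppose that for every nonconstant $x$ there is $B\in\mathcal B$ with $Bx$ constant. Then some product of at most $N-1$ members of $\mathcal B$ equals $\mathbf 1\pi^{\mathsf T}$ for a probability vector $\pi$.*

*Proof.* Start with $M=I$. The range of $M$ always contains $\mathbf 1$. If it contains a nonconstant $x$, choose $B$ with $Bx=c\mathbf 1$. Then $x-c\mathbf 1$ is a nonzero vector in both the range of $M$ and the kernel of $B$. Hence $\operatorname{rank}BM<\operatorname{rank}M$. Replace $M$ by $BM$ and repeat until all columns are constant. ∎

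## B Proof of Theorem 1

The implication (c) ⇒ (b) is immediate.

### B.1 Necessity

The implication (b) ⇒ (a) is due to Hendrickx et al. (2015). We include a short proof. Let $M=A_T\cdots A_1=\mathbf 1\pi^{\mathsf T}$.

*Connectivity.* The diagonal of $M$ is positive, so $\pi>0$ and all entries of $M$ are positive. Hence $G$ is strongly connected.

*Even cycle.* We use the classical sign argument for determinants (Bassett et al., 1968). If all cycles of $G$ are odd, then every nonzero term of $\det A_t$ comes from an even permutation. The diagonal term is positive, so $\det A_t>0$ for every $t$. This contradicts $\det M=0$.

*Ring.* Suppose that $G$ is a directed ring of even length $N\ge4$, with edges $i-1\to i$ modulo $N$. Put $x^0=e_1-\pi_1\mathbf 1$ and $x^t=A_tx^{t-1}$, so that $x^0\ne0$ and $x^T=0$. In the last nonzero iterate, a nonzero entry forces its predecessor to have the opposite sign. That iterate therefore alternates strictly.

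Now let $A$ be admissible with diagonal $(\alpha_i)$, and suppose that $Ax$ alternates strictly with signs $\sigma_i$. Then $w_i=\sigma_ix_i$ satisfies

$$\alpha_iw_i>(1-\alpha_i)w_{i-1}.$$

If some $w_j\ge0$, then going around the ring shows that all $w_i>0$. Otherwise all $w_i<0$. In both cases $x$ alternates strictly. By backward induction so does $x^0$, although it has two equal adjacent entries. This is a contradiction. ∎

In the rest of this appendix, $G$ satisfies Condition 1.

### B.2 Pull Lemma

**Lemma 2 (Pull Lemma).** *Let $x_p=1$ and $x_q=-1$. There is a sequence of acyclic pulls after which the values on $Z$ alternate between $1$ and $-1$. Following it by $N-m$ copies of $R_\psi$ gives a vector $\sigma\in\{\pm1\}^N$ with $\sigma_{\psi(i)}=-\sigma_i$ for all $i$. The total number of pull matrices is $L\le4N-7$.*

*Proof.* For $N=2$ no pull is needed. Let $N\ge3$, and write $Z$ as $c_0\to c_1\to\dots\to c_{m-1}\to c_0$.

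*Routing.* For any distinct nodes $a,b$, at most $2N-3$ single pulls achieve $\{x_a,x_b\}=\{1,-1\}$. To see this, regard the values at $p$ and $q$ as tokens that single pulls move along edges.

A shortest path from $\{p,q\}$ to $a$ contains only one token and has at most $N-2$ edges. Move that token to $a$. Next take a simple path from the other token to $b$, which has at most $N-1$ edges. If it avoids $a$, move the token along it. Otherwise, first move the token at $a$ along the final part of the path to $b$, and then move the other token along the initial part to $a$.

*Case $m<N$.* By strong connectivity, some edge enters $Z$ from a node $b\notin Z$. Label $Z$ so that this edge is $b\to c_0$. Put $a=c_{m-1}$ and route the tokens to $a$ and $b$.

Run $m-1$ rounds. In each, $c_j$ copies $c_{j-1}$ for $1\le j\le m-2$, while $c_0$ copies $b$ in odd rounds and $a$ in even rounds. These pulls are acyclic because $a$ and $b$ do not participate. At the end, for $j\le m-2$, node $c_j$ holds what $c_0$ copied in round $m-1-j$. This is $x_b$ for even $j$ and $x_a$ for odd $j$. Since $c_{m-1}=a$, the cycle alternates.

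*Case $m=N$.* By the choice of $Z$, every even cycle spans $G$. Since $G$ is not a ring, it has an edge outside $Z$. Label it $c_\ell\to c_0$, with $1\le\ell\le m-2$. It closes a cycle of length $\ell+1<N$, so $\ell$ is even and $\ell\ge2$. Put $a=c_{m-1}$ and $b=c_\ell$, and route the tokens to them.

Run $\ell$ rounds. In each, $c_j$ copies $c_{j-1}$ for $1\le j\le\ell-1$, while $c_0$ copies $a$ in odd rounds and $b$ in even rounds. Afterwards $c_0,\dots,c_\ell$ alternate.

Suppose that $c_0,\dots,c_k$ alternate, where $\ell\le k<m-1$. Two further rounds extend the pattern.

1. Each of $c_1,\dots,c_{k+1}$ copies its predecessor. These nodes now alternate.
2. Node $c_0$ copies $c_\ell$. Since $\ell$ is even, its new value is opposite to that of $c_1$.

All these pulls are acyclic. After $\ell+2(m-1-\ell)\le2N-4$ rounds beyond the routing, the whole cycle alternates.

*Spreading.* Let $x'$ be the vector obtained so far, and let $h=N-m$. For every $i$, the node $\psi^h(i)$ lies on $Z$, and $\psi^h(\psi(i))$ is its predecessor. Hence $\sigma=R_\psi^hx'$ has the stated property.

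The total count is at most $(2N-3)+(m-1)+(N-m)=3N-4\le4N-7$ in the first case. It is at most $(2N-3)+(2N-4)=4N-7$ in the second. ∎

### B.3 Push Lemma

**Lemma 3 (Push Lemma).** *For every probability vector $\pi$ there are single pulls $E_k$ and numbers $\alpha_k\in[1/N,1]$ such that the matrices $C_k=\alpha_kI+(1-\alpha_k)E_k^{\mathsf T}$ satisfy $C_{2N-2}\cdots C_1\pi=\mathbf 1/N$.*

*Proof.* Under $C_k$, one node keeps the fraction $\alpha_k$ of its mass and sends the rest along an edge of the reversed graph. That graph is strongly connected. In it, fix a root, a spanning tree directed toward the root, and a spanning tree directed away from the root.

Process the non-root nodes of the first tree, deepest first. Each keeps the fraction $1/N$ and sends the rest toward the root. The resulting vector $\pi'$ satisfies $\pi'_j\le1/N$ at every non-root node.

For a non-root node $j$, let $d_j\ge0$ be the sum of $1/N-\pi'_k$ over its subtree in the second tree. Process the edges $(i,j)$ of that tree from the top down, sending mass $d_j$ from $i$ to $j$. Just before $i$ starts sending, it holds $1/N$ plus the sum of $d_j$ over its children. It therefore ends with exactly $1/N$. In each transfer it keeps at least $1/N$ out of a mass of at most $1$. ∎

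### B.4 Proof of Theorem 1 (Few Rounds)

Let $x$ be nonconstant. Row-stochastic matrices commute with shifting and scaling, so we may assume $\max_ix_i=1$ and $\min_ix_i=-1$.

Soften the pulls of Lemma 2 with $\epsilon=1/(16N)$. Expanding their product gives

$$B=\rho R_L\cdots R_1+(1-\rho)B',\qquad\rho=(1-\epsilon)^L\ge1-L\epsilon\ge\tfrac34,$$

where $B'$ is row-stochastic. Thus $y=Bx=\rho\sigma+(1-\rho)B'x$ satisfies $\frac12\le\sigma_iy_i\le1$ for all $i$. Round (2) then has self-weights in $[\frac13,\frac23]$ and sends $y$ to zero.

So every nonconstant vector can be made constant in at most $4N-6$ rounds. Lemma 1 yields $M=\mathbf 1\pi^{\mathsf T}$, and Lemma 3 yields

$$MC_1^{\mathsf T}\cdots C_{2N-2}^{\mathsf T}=\mathbf 1\,(C_{2N-2}\cdots C_1\pi)^{\mathsf T}=J.$$

Every factor is admissible, has diagonal at least $1/(16N)$, and has at most one nonzero off-diagonal entry per row. The number of factors is at most

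$$(N-1)(4N-6)+2(N-1)=4(N-1)^2.$$

This also proves (a) ⇒ (c). ∎

### B.5 Proof of Theorem 1 (Large Self-Weights)

Fix $0<\delta<1/2$. By (3), each $C_k^{\mathsf T}$ is a power of an admissible matrix with diagonal at least $1/2$. By Lemma 1, it remains to make a given nonconstant $x$ constant using self-weights at least $\delta$. Normalize $x$ as in B.4.

Call a vector *balanced* if, for every $i\in Z$,

$$x_ix_{\psi(i)}<0\qquad\text{and}\qquad\delta|x_i|<(1-\delta)|x_{\psi(i)}|.$$

This is an open condition, and it holds when $Z$ alternates between $\pm1$. The acyclic pulls of Lemma 2 are limits of products of half-steps. Hence finitely many half-steps make $x$ balanced.

In a balanced vector, $\delta x_i+(1-\delta)x_{\psi(i)}$ has the sign opposite to $x_i$ for $i\in Z$. So, for every sufficiently small $\eta\ge0$, one round with self-weights in $[\delta,1]$ replaces $x_i$ by $-\eta\operatorname{sign}(x_i)$ on $Z$ and leaves the other nodes unchanged. For $\eta>0$ the result is balanced again, and we call this round a *flip*. For $\eta=0$ the round clears $Z$.

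We clear the nodes outside $Z$ in order of decreasing depth. Let $i$ be the next such node, with $x_i\ne0$. Let $i_0\in Z,i_1,\dots,i_h=i$ be its chain of ancestors, where $h$ is its depth.

1. Flip, if necessary, so that $x_{i_0}$ has the sign opposite to $x_i$.
2. For $k=1,\dots,h-1$, let $i_k$ take half-steps toward its parent until it has the sign of $x_{i_0}$.
3. While $|x_i|>|x_{\psi(i)}|$, let $i$ take half-steps toward its parent. Each preserves the sign of $x_i$ and more than halves its magnitude.
4. Apply (2) at node $i$ alone. Its self-weight is at least $1/2$, and its new value is zero.

Apart from $i$, only nodes of smaller depth change, so cleared nodes stay cleared. Finally, clear $Z$.

For sharpness, note that a stochastic matrix with diagonal above $1/2$ is strictly diagonally dominant, hence nonsingular. On the three-node path with self-weights at least $1/2$, a vector with $x_1\le x_2\le x_3$ is mapped to $x'$ with

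$$x_1'\le\tfrac12(x_1+x_2)\le x_2'\le\tfrac12(x_2+x_3)\le x_3'.$$

The order persists and $x_3'-x_1'\ge\frac12(x_3-x_1)$. An initial gap therefore never closes. ∎

## C Proof of Theorem 2

### C.1 Merge Lemma

**Lemma 4 (Merge Lemma).** *Let $U,U'$ be disjoint rooted trees in $G$ with adjacent roots. Suppose that all nodes of $U$ hold $\xi$ and all nodes of $U'$ hold $\xi'$. Let $h$ be the larger of the two heights. There are admissible steps $0,1,\dots,h$, independent of $\xi$ and $\xi'$, after which all these nodes hold their joint average. A node at tree depth $k$ is read or updated only in steps $k$ and $k+1$.*

*Proof.* Say that a node is at *level* $z$ if it holds $\xi+z(\xi'-\xi)$. The target level is $s=|U'|/(|U|+|U'|)$. Put $z_k=s+(1-s)/(k+2)$, so that

$$1=z_{-1}>z_0>z_1>\dots>s>0.$$

In step $k$, two kinds of update occur simultaneously in $U$.

- Each node at depth $k$ reads its parent in the tree, which is at level $z_{k-1}$. For $k=0$, the root reads the root of $U'$. The node moves from level $0$ to level $z_k$ if it has a child, and to level $s$ otherwise.
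- Each node at depth $k-1$ that has a child reads one child, which is still at level $0$. It moves from level $z_{k-1}$ to level $s$.

The self-weights are $1-z_k/z_{k-1}$, $1-s/z_{k-1}$ and $s/z_{k-1}$, all in $(0,1)$. The tree $U'$ does the same at the same time, with the roles exchanged. Both trees end at $\xi+s(\xi'-\xi)$. ∎

### C.2 Proof of Theorem 2 (Upper Bound)

Take an optimal broadcast with $\beta=\beta(G)$ rounds, in which every node other than the source is called once. Its calls form a rooted spanning tree. Label each edge by the round of its call. Labels increase away from the root, and edges with the same label form a matching.

Run stages $t=\beta,\beta-1,\dots,1$. The *clusters* of stage $t$ are the components formed by the edges with labels above $t$. Their height is at most $\beta-t$. Each edge with label $t$ joins the roots of two clusters, and no cluster meets two such edges. Stage $t$ merges these pairs by Lemma 4. If the stages run one after another, then by induction every cluster holds the average of its initial values. The overall product is therefore $J$.

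We now overlap the stages. Execute step $k$ of stage $t$ in round

$$2(\beta-t)+k+1.$$

Let $k_t$ be the depth of a given node in its cluster at stage $t$. In that stage the node is read or updated only in rounds $2(\beta-t)+k_t+1$ and $2(\beta-t)+k_t+2$. For $t'<t$ the root of its cluster can only have moved upward, so $k_{t'}\ge k_t$. Its involvement in stage $t'$ thus begins no earlier than round $2(\beta-t)+k_t+3$.

Every node therefore sees its reads and updates in the same order as in the sequential execution, and the product is still $J$. The last round is at most $3(\beta-1)+1=3\beta-2$. ∎

### C.3 Bottleneck Lemma

**Lemma 5 (Bottleneck Lemma).** *Suppose that (1) holds with admissible factors. Let $Q$ and $X$ be disjoint node sets such that every path of at most $T$ edges between distinct nodes of $Q$ meets $X$. Then $|Q|\le1+(T-1)|X|$.*

*Proof.* For $i,j\in Q$, expand

$$J[i,j]=\sum_{j=v_0,v_1,\dots,v_T=i}\ \prod_{t=1}^TA_t[v_t,v_{t-1}].$$

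By hypothesis, the sequences that avoid $X$ contribute a diagonal $Q\times Q$ matrix $D$. Its diagonal is positive, because a sequence may stay at one node.

Every other sequence first enters $X$ at some time $t\in\{1,\dots,T-1\}$ and some node $v\in X$. For fixed $(t,v)$, the contribution is a function of $i$ times a function of $j$, so it has rank at most one. Since $J$ has rank one, $|Q|=\operatorname{rank}D\le1+(T-1)|X|$. ∎

For the star, taking $Q$ to be the leaves and $X$ the center gives $T\ge N-1$.

### C.4 Proof of Theorem 2 (Lower Bound)

Let $T=T(G)$. Since all entries of $J$ are positive, the diameter of $G$ is at most $T$. We prove the following claim.

> For every node set $K$ with $|K|\ge2$, there is a nonempty set $K'$ with $|K'|\le|K|/2$ from which all of $K$ can be informed in $4T$ telephone rounds.

Starting from the set of all nodes, at most $\log_2N$ applications reach a single source. This gives $\beta(G)\le4T\log_2N$.

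Take an inclusion-maximal family of node-disjoint paths, each of length at most $2T$ and each joining two distinct nodes of $K$. The family is nonempty. Let $X$ be the set of nodes on these paths, and let $K'$ contain one endpoint of each path.

For $i\in K\setminus X$, let $B_i$ be the ball of radius $T$ around $i$ in $G-X$. These balls are pairwise disjoint by maximality. Let $X_i$ be the set of nodes of $X$ adjacent to $B_i$. If a path of length at most $T$ starts at $i$ and meets $X$, then its first node in $X$ belongs to $X_i$. The diameter bound therefore shows that $X_i\neq\emptyset$.

Let $Q\subseteq K\setminus X$ be nonempty, and put $X_Q=\bigcup_{i\in Q}X_i$. A path of length at most $T$ that starts at $i\in Q$ and avoids $X_Q$ stays in $B_i$. It cannot reach another node of $Q$. By Lemma 5,

$$|Q|\le1+(T-1)|X_Q|\le T|X_Q|.$$

Apply Hall's marriage theorem with $T$ copies of each node of $X$. It assigns each $i\in K\setminus X$ to a node of $X_i$, using no node more than $T$ times.

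The broadcast has three phases.

1. In $2T$ rounds, $K'$ informs $X$ along the disjoint paths.
2. In $T$ rounds, each node of $X$ calls a neighbor in each ball assigned to it.
3. In $T$ rounds, the message travels inside each ball to its center.

This proves the claim and the theorem. ∎

## D Proof of Theorem 3

The implication (c) ⇒ (b) is immediate.

### D.1 Necessity

Assume (b). All entries of $J$ are positive, so $G$ is strongly connected.

By the Birkhoff–von Neumann theorem, the determinant expansion of a doubly stochastic matrix has a nonzero term. If $G$ had no even cycle, all nonzero terms would be positive, as in B.1. Every factor would then be nonsingular, which is impossible.

On a directed ring, the column sums force all self-weights of a factor to be equal. Each factor is then $\alpha I+(1-\alpha)P$, where $P$ is the cyclic shift. The eigenvector of $P$ for $\omega=e^{2\pi\mathrm i/N}$ is annihilated by $J$. But each factor multiplies it by $\alpha+(1-\alpha)\omega$, which is nonzero for $N\ge3$. This proves (a). ∎

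For (a) ⇒ (c), the case $N=2$ holds because $J$ itself is admissible. Assume from now on that $N\ge3$ and that Condition 1 holds.

### D.2 Transitivity Lemma

For a cycle $Y$, the *rotation* $P_Y$ is the pull matrix in which each node of $Y$ copies its predecessor. It is the matrix of the permutation that sends each node of $Y$ to its successor. Let $\Gamma$ be the group generated by all rotations. A permutation group is *$k$-transitive* if it acts transitively on ordered $k$-tuples of distinct points.

We use Jordan's theorem (Dixon and Mortimer, 1996, Theorem 3.3A): a primitive permutation group, in particular a 2-transitive one, that contains a transposition or a 3-cycle contains the alternating group.

**Lemma 6 (Transitivity Lemma).** *$\Gamma$ is 3-transitive.*

*Proof.* Let $Y_0$ be a shortest cycle, of length $g$. Since $G$ is not a ring, $g\le N-1$. For a node set $U$, let $\Gamma_U$ be the subgroup that fixes every node outside $U$. Then $\Gamma_{Y_0}$ is transitive on $Y_0$. We enlarge $U=Y_0$ one node at a time and show that each node raises the degree of transitivity by one.

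Suppose that $U$ is a proper subset that induces a strongly connected subgraph. Follow an edge out of $U$, return to $U$ by a shortest path, and close up inside $U$. This gives a cycle $Y$ whose nodes outside $U$ form a single arc $w_1,\dots,w_h$. Put $U_j=U\cup\{w_1,\dots,w_j\}$.

For $0\le j<h$, the set $P_Y(U_j)$ lies in $U_{j+1}$ and contains $w_{j+1}$. It also meets $U_j$, because it has at least two elements. The group $P_Y\Gamma_{U_j}P_Y^{-1}\subseteq\Gamma_{U_{j+1}}$ is transitive on this set. Hence $\Gamma_{U_{j+1}}$ is transitive on $U_{j+1}$. Its stabilizer of $w_{j+1}$ is $\Gamma_{U_j}$. So if $\Gamma_{U_j}$ is $k$-transitive on $U_j$, then $\Gamma_{U_{j+1}}$ is $(k+1)$-transitive on $U_{j+1}$.

The set $U_h$ again induces a strongly connected subgraph, so we can continue. Thus $\Gamma$ is $(N-g+1)$-transitive, which suffices if $g\le N-2$.

If $g=N-1$, then $\Gamma$ is 2-transitive. The cycle $Y$ built above has one node outside $Y_0$ and length at least $g$, so it omits at most one node of $Y_0$. The permutations $P_Y$ and $P_{Y_0}$ then differ at exactly two or three nodes. Hence $P_{Y_0}^{-1}P_Y$ is a transposition or a 3-cycle, and $\Gamma$ contains the alternating group. It also contains the odd permutation $P_Z$, so it is the full symmetric group. ∎

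### D.3 Steering Lemma

Doubly stochastic matrices preserve $\mathcal V=\mathbf 1^\perp$. Fix a compact parameter set $\Theta$. Call a continuous family $F(\theta)$ of operators on $\mathcal V$ *realizable* if it is a uniform limit of families $\lambda(\theta)D(\theta)|_{\mathcal V}$ with the following properties:

- $\lambda$ is a positive continuous function;
- $D$ is continuous, and each $D(\theta)$ is a finite product of admissible doubly stochastic matrices.

Realizable families are closed under pointwise products, uniform limits, and multiplication by positive continuous functions.

**Lemma 7 (Steering Lemma).** *If $S(\theta)$ is a continuous family of skew-symmetric operators on $\mathcal V$, then $e^{S(\theta)}$ is realizable.*

*Proof.* We use the Lie product and commutator formulas, both of which converge uniformly on bounded sets of matrices:

$$e^{X_1+\dots+X_r}=\lim_{k\to\infty}\big(e^{X_1/k}\cdots e^{X_r/k}\big)^k,\qquad e^{[X_1,X_2]}=\lim_{k\to\infty}\big(e^{X_1/k}e^{X_2/k}e^{-X_1/k}e^{-X_2/k}\big)^{k^2}.\tag{4}$$

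*Step 1: Rotations.* Each rotation is the limit of its softened versions. Since $\Gamma$ is finite, each of its elements is a product of rotations and is therefore realizable.

Put $P=P_{Y_0}$. For continuous $t(\theta)\ge0$, the family $e^{t(P-I)}=\lim_k\big(I+\frac tk(P-I)\big)^k$ is realizable. So are its conjugates by elements of $\Gamma$.

*Step 2: Averaging the conjugates.* Choose a node $i_0\notin Y_0$. For each node $i$, let $\bar P_i$ be the average of $\gamma P\gamma^{-1}$ over all $\gamma\in\Gamma$ with $\gamma(i_0)=i$. This matrix is doubly stochastic and has $\bar P_i[i,i]=1$.

It is invariant under conjugation by the stabilizer of $i$, which is 2-transitive on the other nodes by Lemma 6. On those nodes its diagonal entries are therefore all equal, and so are its off-diagonal entries. Comparing traces gives

$$\bar P_i=I-\frac{g}{N-2}H_i,$$

where $H_i$ is the orthogonal projection onto $\{x\in\mathcal V:x_i=0\}$. By Step 1 and (4), $e^{-tH_i}$ is realizable for every continuous $t\ge0$.

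*Step 3: Both signs.* Let $u_i$ be the unit vector along $e_i-\mathbf 1/N$, and put $\Pi_i=u_iu_i^{\mathsf T}$. On $\mathcal V$ we have

$$H_i=I-\Pi_i,\qquad\sum_jH_j=\kappa I,\qquad\kappa=N-\frac N{N-1}.$$

Given a continuous real function $s$, choose a constant $c\ge\max|s|$. Then

$$s\Pi_i=(s+c\kappa)I-(s+c)H_i-c\sum_{j\ne i}H_j.$$

The first term contributes only a positive scalar factor to the exponential. By Step 2 and (4), $e^{s\Pi_i}$ is realizable, whatever the sign of $s$.

*Step 4: Commutators.* By (4), $e^{s[\Pi_i,\Pi_j]}$ is realizable for every continuous real $s$. For $i\neq j$,

$$[\Pi_i,\Pi_j]=-\frac1{N-1}\big(u_iu_j^{\mathsf T}-u_ju_i^{\mathsf T}\big).$$

The vectors $u_i$ span $\mathcal V$, so these commutators span all skew-symmetric operators on $\mathcal V$. Expand $S(\theta)$ in a basis chosen among them and apply (4) once more. ∎

### D.4 Proof of Theorem 3 (Sufficiency)

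Let $z$ be a unit vector whose entries have equal magnitude and alternating signs on $Z$ and vanish elsewhere. Then $z\in\mathcal V$, and the admissible doubly stochastic matrix $(I+P_Z)/2$ annihilates $z$.

Let $v\in\mathcal V$ be any unit vector. Since $\dim\mathcal V\ge2$, there is a skew-symmetric $S_0$ with $e^{S_0}v=z$. Let $\Theta$ be the closed unit ball of $\mathcal W=\mathcal V\cap z^\perp$, and set

$$F(\theta)=e^{\theta z^{\mathsf T}-z\theta^{\mathsf T}}e^{S_0}.$$

For $\|\theta\|=1$ we have $F(\theta)v=(\cos1)\,z+(\sin1)\,\theta$.

By Lemma 7, choose a family $\lambda D$ as in D.3 whose distance from $F$ in operator norm is less than $\sin1$ throughout $\Theta$. Let $f(\theta)$ be the orthogonal projection of $\lambda(\theta)D(\theta)v$ onto $\mathcal W$. The map $f$ is continuous, and $\langle f(\theta),\theta\rangle>0$ whenever $\|\theta\|=1$.

If $f$ had no zero, Brouwer's theorem would give a fixed point of $\theta\mapsto-f(\theta)/\|f(\theta)\|$. That point would lie on the unit sphere and violate the inequality. Hence $f(\theta^\star)=0$ for some $\theta^\star\in\Theta$. The vector $D(\theta^\star)v$ is then exactly a multiple of $z$, and

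$$\tfrac12(I+P_Z)\,D(\theta^\star)\,v=0.$$

Every nonconstant vector has the form $c\mathbf 1+rv$ with $v$ a unit vector in $\mathcal V$. It can therefore be made constant by a finite product of admissible doubly stochastic matrices. Lemma 1 gives such a product equal to $\mathbf 1\pi^{\mathsf T}$. This product is doubly stochastic, so it equals $J$. ∎
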